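# Iteration Bounds for an $L_1$ Estimation Algorithm with Dantzig's Rule and a Pivot Test on Tall Random Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The reduced gradient algorithm for linear $L_1$ estimation is a simplex method with Dantzig's rule and a long-step line search. We add a threshold test on the pivot element and prove iteration bounds that are polynomial in the number $n$ of variables. They hold with high probability for random problems in which the number $m$ of observations is large relative to $n$.

Suppose first that the design is Gaussian, that a fraction $p$ of the errors vanish, and that the others are arbitrary but independent of the design. If $m\ge C(n\log m/p)^2$, the algorithm finds and certifies the highly degenerate solution from any base point in $O(p^{-1}n^2\log m\,\log(2\Delta_0/\xi))$ iterations. Here $\Delta_0$ is the initial optimality gap and $\xi$ is the smallest nonzero absolute error.

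Suppose next that the design is fixed, with largest leverage $h\le1/(Cn^2\log m)$, and that the errors are independent, with median zero and densities bounded above and bounded below near zero. A row-scaled version, started near the true parameter, then reaches gap $O(hn^4\log^2m)$ in $O(n^3\log m)$ iterations. In this case we do not bound the remaining iterations. Inequality constraints are not treated.

**Key words:** $L_1$ estimation, reduced gradient algorithm, Dantzig's rule, threshold pivoting, degeneracy, probabilistic analysis.

**AMS subject classifications:** 90C05, 62J05, 68Q25

**Abbreviated title:** Iteration bounds for $L_1$ estimation

## 1. Introduction

Consider observations

$$b_j=a_j^Tx^\circ+\epsilon_j,\qquad j=1,\dots,m,$$

where $x^\circ\in\mathbb R^n$, $m>n\ge2$, and the matrix $A$ with nonzero rows $a_j^T$ has rank $n$. An $L_1$ estimate $x^*$ solves

$$\text{minimize}\quad S(x)=\sum_{j=1}^m|a_j^Tx-b_j|.\tag{1.1}$$

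We call $\Delta(x)=S(x)-S(x^*)$ the gap at $x$.

The reduced gradient algorithm (RGA) [5,17,20], which is closely related to the Barrodale–Roberts algorithm [3], moves between points at which $n$ residuals vanish. It releases the residual with the largest absolute multiplier, which is Dantzig's rule, and minimizes $S$ along the resulting line. Shi and Lukas [20] treat degenerate points by means of a derived $L_1$ problem. Their experiments, like those of [16], suggest that the iteration number on random data is a small power of $n$. They also observe that error-free data, whose solution is extremely degenerate, can defeat a code based on perturbation. The question is whether a polynomial law can be proved, and whether it survives such degeneracy.

The pivot rule is the obstacle. Dantzig's rule is exponential in the worst case [13]. The polynomial average-case and smoothed bounds of [1,2,6,21] concern the shadow vertex rule instead. The bounds for Dantzig's rule in [12,26] depend on the ratio between the largest and smallest positive entries of basic solutions, so they deteriorate when nearly degenerate points exist. Results on degenerate pivots such as [4] do not control short steps of positive length. A different algorithm is analysed for $n=2$ in [25]. The recent announcement of a strongly polynomial algorithm for linear programming [22] also concerns a different method. We know of no earlier bound polynomial in $n$ for the RGA on random data.

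In Section 2 we add a test to the line search. The usual step is kept unless its pivot element is less than a fixed fraction of the largest one passed. Tests of this kind are used in practice for numerical stability [11,15]. In Section 3 we show that the test also controls complexity. While the largest multiplier is large enough, a step with pivot element $\rho$ either has $\rho\ge2$ or reduces $S$ by an amount proportional to $\rho^{-2}$ or more. The product of the pivot elements is a ratio of determinants, and so is bounded. This limits the total number of short and degenerate steps without any bound on the condition numbers of the bases visited.

Section 4 treats continuous errors. Theorem 4.2 applies to every design with small leverages. For the random designs of [20] and $m\ge Cn^{5/2}\log^2m$, it gives gap $O(n^4\log^3m/m)$ after $O(n^2\log^2m)$ iterations from the least squares estimate. Section 5 treats Gaussian designs in which a fraction of the errors vanish. There we bound the entire run, including the proof of optimality.

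Several ingredients are known. Determinants serve as potentials in exchange algorithms [14] and in rescaled perceptron methods [9]. Lemma 4.1 is the symmetrization argument of [23]. Recovery of $x^\circ$ despite gross errors is studied in [7,8], and minimum norm multipliers are used as certificates in [7,10]. Fixing the signs of large residuals is the device of [19]. The new parts are Lemma 3.1 and the iteration bounds that follow from it.

The results have four limitations. They require the pivot test. They require $m\gg n$, so they do not cover the experiments with $m=2n$ in [16,20]. They exclude inequality constraints. Finally, for continuous errors they stop short of exact optimality.

## 2. The reduced gradient algorithm with a pivot test

Write $r_j(x)=a_j^Tx-b_j$ and $\sigma_j=\operatorname{sign}r_j(x)$, with $\operatorname{sign}0=0$. The Euclidean norm is $|\cdot|$, and logarithms are natural.

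As in [20], we can start from any point $x^{(0)}$ by introducing *artificial rows* $a_{m+i}=e_i$, $b_{m+i}=x^{(0)}_i$, for $1\le i\le n$. These do not contribute to $S$. The first $m$ rows are called *data rows*.

**Definition 2.1** A *basis* is a set $B$ of $n$ linearly independent rows. Its *base point* is the point at which their residuals vanish. This point is *degenerate* if some data row outside $B$ also has zero residual.

Choose *scale factors* $w_j\ge|a_j|$, with $w_j=1$ for artificial rows. The *volume* $V(B)$ is the absolute determinant of the vectors $a_i/w_i$, $i\in B$. By Hadamard's inequality, $V(B)\le1$. The artificial basis has volume 1. Let $\Gamma$ be a number such that

$$\sum_{i\in B}|a_i^Tv|/w_i\le\Gamma|v|\qquad\text{for all bases }B\text{ and all }v.\tag{2.1}$$

One can always take $\Gamma=n$.

At the base point $x$ of $B$, define the multipliers $\lambda_i$ by

$$c=\sum_{j=1}^m\sigma_ja_j=\sum_{i\in B}\lambda_ia_i .$$

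Put $\mu_i=w_i(|\lambda_i|-1)$ for a data row and $\mu_i=|\lambda_i|$ for an artificial row. Let $\mu=\max\{0,\max_{i\in B}\mu_i\}$.

**Lemma 2.1** *At every base point, $\Delta(x)\le\mu\Gamma|x-x^*|$.*

**Proof.** Let $v=x^*-x$. Using $|r_j(x^*)|\ge\sigma_jr_j(x^*)$ for the data rows outside $B$, we get

$$S(x^*)\ge S(x)+\sum_{i\in B}\lambda_ia_i^Tv+\sum_{i\in B,\ i\le m}|a_i^Tv|\ge S(x)-\mu\sum_{i\in B}|a_i^Tv|/w_i .$$

Now apply (2.1). ■

**Algorithm 2.1** Fix a threshold $\theta\in(0,1]$, and repeat the following stages.

**(I) Optimality test.** Stop if $\mu=0$. If $x$ is degenerate, consider also the system $\sum u_ja_j=c$, where the sum is over the data rows with zero residual. Stop if it is consistent and its minimum norm solution has all $|u_j|\le1$. In both cases zero is a subgradient of $S$, so $x$ is optimal.

**(II) Direction.** Choose $q\in B$ with $\mu_q=\mu$. Define $d$ by $a_q^Td=-w_q\operatorname{sign}\lambda_q$ and $a_i^Td=0$ for $i\in B\setminus\{q\}$.

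**(III) Line search.** The *breakpoints* are the data rows $j\notin B$ with $a_j^Td\ne0$ and $\alpha_j=-r_j(x)/a_j^Td\ge0$. Order them by $\alpha_j$, breaking ties arbitrarily.

Start a running total at $-\mu$. At each breakpoint add $2|a_j^Td|$ if $\alpha_j>0$, and $|a_j^Td|$ if $\alpha_j=0$. Between breakpoints, this total is the slope of $S(x+\alpha d)$. Its final value is $\sum_{j\le m}|a_j^Td|>0$.

Let $j^*$ be the first breakpoint at which the total is nonnegative, and let $J$ consist of the breakpoints up to and including $j^*$. For $j\in J$, define the *pivot element* and the *decrease* by

$$\rho_j=|a_j^Td|/w_j,\qquad\delta_j=S(x)-S(x+\alpha_jd).$$

Then $0\le\delta_j\le\delta_{j^*}$. Choose the entering row by the first rule that applies:

- (a) If $\rho_{j^*}\ge\theta\max_{j\in J}\rho_j$, choose $j^*$.
- (b) If some $j\in J$ has $\rho_j\ge2$, choose the last such $j$.
- (c) Choose $j\in J$ to maximize $\rho_j^2\delta_j$.

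**(IV) Exchange.** Move to $x+\alpha_jd$ and replace $q$ by the chosen row $j$. There is one exception. If $\delta_j=0$ and $\rho_j<2$, solve the derived problem of [20] instead, to prove optimality or to obtain a better base point.

The exception will not arise in any iteration that we count. An exchange multiplies the volume by exactly $\rho_j$. It costs $O(mn+m\log m)$ operations when the inverse basis matrix is updated. The second test in (I) costs $O(mn^2)$.

**Remark 2.1** Suppose that the scale factors are equal and no artificial row remains. Their common value then has no effect on the iterates, and (II) is Dantzig's rule. The algorithm is also invariant under linear changes of variables. At a nondegenerate point it takes the usual RGA step whenever test (a) is passed.

## 3. Treatment of short and degenerate steps

### (I) One step

For $\beta>0$, define

$$X(x,d,\beta)=\sum_{j=1}^m|a_j^Td|\;\mathbf 1\Big\{|a_j^Td|\le2w_j/\theta,\quad|r_j(x)|\,|a_j^Td|\le\beta w_j^2\Big\}.\tag{3.1}$$

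A breakpoint contributes to $X$ exactly when $\rho_j\le2/\theta$ and $\rho_j^2\alpha_j\le\beta$. In each term of (3.1), the weight $|a_j^Td|$ is inversely proportional to the length of the interval allowed for the residual. We will therefore be able to bound the mean of $X$ independently of $d$, however badly conditioned the basis is.

**Lemma 3.1** *Suppose that the current $x$ and $d$ satisfy*

$$X(x,d,\beta)\le\kappa\beta+\omega\quad\text{for all }\beta>0,\tag{3.2}$$

*where $\kappa,\omega>0$ and $\mu\ge4\omega$. Then the pivot element $\rho$ and the decrease $\delta$ of the chosen row satisfy*

$$\rho\ge2\qquad\text{or}\qquad\rho^2\delta\ge\frac{\theta^2\mu^2}{32\kappa}.$$

*In particular, the exception in (IV) does not occur.*

**Proof.** Suppose $\rho<2$. Then rule (a) or rule (c) was used, and in either case $\rho_j<2/\theta$ for every $j\in J$.

Let $J'\subseteq J$ consist of the breakpoints up to and including the first at which the running total exceeds $-\mu/4$. Each breakpoint adds at most $2|a_j^Td|$, so

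$$\sum_{j\in J'}|a_j^Td|>3\mu/8 .$$

For $\beta=\mu/(8\kappa)$, condition (3.2) gives $X\le\mu/8+\mu/4=3\mu/8$. Hence some $l\in J'$ does not contribute to $X$, which means that $\rho_l^2\alpha_l>\beta$.

The slope on $(0,\alpha_l)$ is at most $-\mu/4$. Therefore

$$\rho_l^2\delta_l\ge\rho_l^2\alpha_l\mu/4\ge\mu^2/(32\kappa).$$

Under rule (c), $\rho^2\delta\ge\rho_l^2\delta_l$. Under rule (a), $\rho\ge\theta\rho_l$ and $\delta\ge\delta_l$. The result follows in both cases. ■

### (II) The number of steps

Let $V_0$ and $\Delta_0$ be the initial volume and gap.

**Theorem 3.1** *Let $0<\eta<\Delta_0$, and let $\psi$ be a positive nondecreasing function. Suppose that at every iterate with $\Delta(x)>\eta$, the hypotheses of Lemma 3.1 hold for some $\kappa$ and $\omega$ with*

$$\theta^2\mu^2/(32\kappa)\ge\psi(\Delta(x)).$$

*Then the gap is at most $\eta$ after no more than*

$$1+2\log(1/V_0)+\int_\eta^{\Delta_0}\frac{ds}{\psi(s)}\tag{3.3}$$

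*iterations.*

**Proof.** Suppose that the iterates $0,\dots,T$ have gaps $\Delta_t>\eta$ and volumes $V_t$. We claim that, for $t<T$,

$$1\le2\log\frac{V_{t+1}}{V_t}+\int_{\Delta_{t+1}}^{\Delta_t}\frac{ds}{\psi(s)}.\tag{3.4}$$

Put $\rho=V_{t+1}/V_t$. If $\rho\ge2$, the first term exceeds 1 and the second is nonnegative. Otherwise, Lemma 3.1 shows that the integral is at least $\delta/\psi(\Delta_t)\ge\rho^{-2}$. Since $\rho^{-2}\ge1-2\log\rho$, (3.4) holds again.

Sum (3.4) over $t<T$, and use $V_T\le1$ and $\Delta_T>\eta$. This bounds $T+1$ by (3.3). ■

**Remark 3.1** No nondegeneracy has been assumed. Steps of length zero are counted in the same way as short steps.

## 4. Bounds for continuous errors

From now on, $C$ denotes a positive constant that may change from line to line.

We allow $k\ge0$ of the responses to be *altered*. This means that they are replaced by arbitrary values, chosen with knowledge of all the data. Alterations can create degenerate and nearly degenerate base points. Put

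$$L=n\log m,\qquad N=L+k .$$

Theorems 4.1, 4.2 and 5.1 each hold on a single event, simultaneously for all alterations and all starts.

### (I) A uniform estimate

**Lemma 4.1** *Let $Z_1,\dots,Z_m$ be independent random vectors, and let $f_j(Z,\tau)\in[0,1]$ be semialgebraic functions with parameter $\tau\in\mathbb R^\nu$, where $2\le\nu\le3m$. Suppose that, for fixed $j$, $Z$ and $t$, whether $f_j(Z,\tau)\ge t$ is decided by the signs of at most four polynomials in $\tau$ of degree at most four. Put $F(\tau)=\sum_jf_j(Z_j,\tau)$.*

*With probability at least $1-m^{-2}$, for all $\tau$,*

$$F\le6\,\mathbb EF+C\nu\log m,\qquad\mathbb EF\le6F+C\nu\log m,$$

*where $C$ is absolute. If $k$ terms of $F$ are changed within $[0,1]$, it suffices to add $6k$ to each right side.*

**Proof.** Round each $f_j$ down to a multiple of $1/m$. This changes $F$ and $\mathbb EF$ by at most 1. Let $F'$ be the corresponding sum for an independent copy $(Z_j')$.

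A family of $s\ge\nu$ polynomials of degree at most $D$ in $\nu$ variables realizes at most $(50Ds)^\nu$ sign vectors [18]. So, given both samples, the vector of $2m$ rounded terms takes at most $(1600m^2)^\nu$ values as $\tau$ varies.

Exchange each $Z_j$ with $Z_j'$ independently with probability $1/2$. This preserves the joint law. Also $\sum_j(f_j-f_j')^2\le F+F'$. Hoeffding's inequality and a union bound show that, except with probability $2(1600m^2)^\nu e^{-t}$,

$$|F-F'|\le\sqrt{2t(F+F')}\le(F+F')/2+t\quad\text{for all }\tau.$$

These inequalities imply

$$F\le3F'+2t,\qquad F'\le3F+2t.\tag{4.1}$$

For fixed $\tau$ we have $\operatorname{Var}F'\le\mathbb EF$. Hence $|F'-\mathbb EF|\le\mathbb EF/2+1$ with probability at least $1/2$. Suppose that, for the first sample, some $\tau$ violates

$$F\le5\,\mathbb EF+2t+3\qquad\text{or}\qquad\mathbb EF\le6F+4t+2 .$$

Then (4.1) fails with conditional probability at least $1/2$. Such samples therefore have probability at most $4(1600m^2)^\nu e^{-t}$. Take $t=C\nu\log m$. The last assertion is immediate. ■

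### (II) Responses with bounded densities

For the rest of this section, use coordinates in which $A^TA=I$, as given by a QR factorization. Thus $|v|^2=\sum_j(a_j^Tv)^2$, and $|a_j|^2$ is the leverage of observation $j$. Put

$$h=\max_{j\le m}|a_j|^2,\qquad W^2=\sum_{j\le m}w_j^2,$$

and choose the scale factors of the data rows so that $|a_j|\le w_j\le\sqrt h$. The choice $w_j=|a_j|$ gives $W^2=n$. Equal scale factors give $W^2=mh$. We take $1\le\Gamma\le n$.

The first result does not assume that the linear model is correct.

**Theorem 4.1** *Suppose that, before alteration, the responses are independent with densities at most $\phi$. With probability at least $1-m^{-2}$ the following holds, where $C$ depends only on $\theta$.*

*Let $R>0$ bound $|x-x^*|$ on the initial level set of $S$. Then, for every $\eta\ge C\sqrt h\,\Gamma NR$, Algorithm 2.1 reaches gap at most $\eta$ within*

$$1+2\log(1/V_0)+C\phi\,\Gamma^2W^2R^2/\eta$$

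*iterations.*

**Proof.** If $a_j^Td\neq0$, the $j$-th term of (3.1) has mean at most

$$|a_j^Td|\cdot\frac{2\phi\beta w_j^2}{|a_j^Td|}=2\phi\beta w_j^2 .$$

Every term is at most $2\sqrt h/\theta$. Divide by this bound and apply Lemma 4.1 with $\tau=(x,d,\beta)$. The required polynomials are obtained by squaring. It follows that (3.2) holds for all $x$ and $d$, with

$$\kappa=12\phi W^2,\qquad\omega=C\sqrt h\,N.\tag{4.2}$$

If $\Delta(x)>\eta$, Lemma 2.1 gives $\mu\ge\Delta(x)/(\Gamma R)\ge4\omega$. Apply Theorem 3.1 with $\psi(s)=\theta^2s^2/(32\kappa\Gamma^2R^2)$. ■

### (III) The linear model

When the model is correct, the convergence is geometric.

**Theorem 4.2** *Suppose that, before alteration, the errors are independent with median zero. Suppose also that their densities are at most $\phi$ everywhere and at least $\phi_0>0$ on $[-1,1]$. There are constants $C_0,C_1,C$, depending only on $\theta,\phi,\phi_0$, with the following property.*

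*Assume that $C_0h\Gamma N\le1$, and put $\eta=C_1h\Gamma^2N^2$. With probability at least $1-1/m$:*

*(1) From any base point $x^{(0)}$, artificial or otherwise, Algorithm 2.1 reaches gap at most $\eta$ within*

$$2\log(1/V_0)+C\Gamma^2W^2\big(\log m+h|x^{(0)}-x^\circ|^2\big)\tag{4.3}$$

*iterations.*

*(2) Every $x$ with $\Delta(x)\le\eta$ is within $C\sqrt\eta$ of every minimizer of $S$.*

*(3) At such a point $x$, thresholding the residuals gives a set $\mathcal R$ of at most $C\sqrt{mnh}\,\Gamma N$ rows such that*

$$y\mapsto\sum_{j\in\mathcal R}|r_j(y)|+\sum_{j\notin\mathcal R}\sigma_j(x)\,r_j(y)\tag{4.4}$$

*has exactly the same minimizers as $S$.*

**Proof.** We choose $C_1$ large compared with the constants in steps (i)–(iii), and then choose $C_0$ large. In particular, $hN$ is as small as we need. As in Theorem 4.1, we may assume (4.2).

*(i) Growth of $S$.* Define

$$Y(z,v)=\sum_j|a_j^Tv|\;\mathbf 1\{r_j(z)\,r_j(z+v)<0\}.$$

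Before alteration, the $j$-th indicator is 1 when $\epsilon_j$ lies in a certain interval of length $|a_j^Tv|$. Hence $\mathbb EY\le\phi|v|^2$. If $|z-x^\circ|$ and $|v|$ are at most $1/(2\sqrt h)$, all these intervals lie in $[-1,1]$, and so $\mathbb EY\ge\phi_0|v|^2$.

Each term is at most $\sqrt h|v|$. Lemma 4.1 gives

$$\tfrac16\phi_0|v|^2-C\sqrt hN|v|\le Y(z,v)\le6\phi|v|^2+C\sqrt hN|v|.\tag{4.5}$$

The upper bound holds everywhere, and the lower bound holds in the range just stated.

For a subgradient $g$ of $S$ at $z$, put $D(v)=S(z+v)-S(z)-g^Tv$. This is a sum of nonnegative terms, one for each row. A row whose residual changes sign strictly contributes $2|r_j(z+v)|$. Consequently $D(v)\ge2Y(z,v/2)$.

Let $R_0=C\sqrt hN$ with a sufficiently large constant. Since $hN$ is small, $R_0\le h^{-1/2}$. For $|z-x^\circ|\le1/(2\sqrt h)$ and $|v|\ge R_0$, we obtain

$$D(v)\ge\frac{\phi_0}{24}\,|v|\min\{|v|,h^{-1/2}\}.\tag{4.6}$$

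For $|v|\le h^{-1/2}$ this follows from (4.5). For larger $|v|$ it follows by convexity.

*(ii) Location of the minimizers.* Put $g_0=\sum_j\sigma_j(x^\circ)a_j$. Before alteration, these signs are independent and symmetric. Hoeffding's inequality in each coordinate shows that, except with probability $m^{-2}$,

$$|g_0|\le\sqrt{8L}+2k\sqrt h\le C\sqrt N .$$

Take $z=x^\circ$, $g=g_0$ and $v=x^*-x^\circ$. Then $D(v)\le|g_0||v|$. Since $hN$ is small, (4.6) yields

$$|x^*-x^\circ|\le C\sqrt N\le1/(2\sqrt h).\tag{4.7}$$

*(iii) Distance and gap.* We can now use (4.6) with $z=x^*$ and $g=0$. It gives

$$|x-x^*|^2\le\max\{R_0^2,\ C\Delta(x)(1+h\Delta(x))\}.\tag{4.8}$$

Our choice of constants ensures that $\eta\ge R_0^2$ and $h\eta\le1$. This proves (2).

*(iv) The iteration count.* If $\Delta=\Delta(x)>\eta$, Lemma 2.1 and (4.8) give

$$\mu^2\ge\frac{\Delta}{C\Gamma^2(1+h\Delta)}\ge\frac{\eta}{2C\Gamma^2}\ge16\omega^2 .$$

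So Theorem 3.1 applies with $\psi(s)=s/[C\Gamma^2W^2(1+hs)]$. Since $h\ge1/m$, we have $h\eta\ge m^{-2}$. The integral in (3.3) is therefore at most

$$C\Gamma^2W^2\big(\log(\Delta_0/\eta)+h\Delta_0\big)\le2C\Gamma^2W^2(\log m+h\Delta_0).$$

It remains to bound $\Delta_0$. Take $z=x^\circ$, $g=g_0$ and $v=x^{(0)}-x^\circ$. Almost surely only altered rows can have zero residual at $x^\circ$, so $D(v)\le2Y(z,v)+k\sqrt h|v|$. By (4.5) and the bound on $g_0$,

$$S(x^{(0)})-S(x^\circ)\le C(N+|v|^2).$$

Also $S(x^\circ)-S(x^*)\le|g_0||x^*-x^\circ|\le CN$ by (4.7). Thus $h\Delta_0\le C(1+h|v|^2)$, which proves (1).

*(v) The remaining rows.* Let $R_1=C\sqrt\eta$ be the radius in (2), and set

$$\mathcal R=\{j:|r_j(x)|\le2R_1|a_j|\}.$$

The convex function (4.4) agrees with $S$ on the ball of radius $2R_1$ about $x$. All minimizers of $S$ lie within $R_1$ of $x$, so the two functions have the same minimizers.

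Finally, $\sum_j|a_j|\le\sqrt{mn}$. Lemma 4.1 gives $|\mathcal R|\le C(R_1\sqrt{mn}+N)$ for all $x$, which proves (3).

We have discarded four events, each of probability at most $m^{-2}$. The hypothesis forces $m\ge4$. ■

**Remark 4.1** Take $k=0$, $w_j=|a_j|$ and $\Gamma=n$, and use an artificial start within $h^{-1/2}$ of $x^\circ$. For every design with $C_0hn^2\log m\le1$, the gap is then $O(hn^4\log^2m)$ after $O(n^3\log m)$ iterations. The design may be sparse or discrete, and its bases may be arbitrarily ill-conditioned.

For random designs the exponents improve.

**Corollary 4.1** *Let the rows be independent copies of a vector $a$ with nonsingular second moment matrix, such that*

$$\mathbb E\exp\frac{(a^Tv)^2}{K^2\,\mathbb E(a^Tv)^2}\le2\qquad\text{for all }v\ne0 .$$

*Let the errors be independent $N(0,1)$ variables, independent of $A$, and let $k=0$. Use equal scale factors, and start from the least squares estimate with artificial rows. There is a constant $C$, depending only on $K$ and $\theta$, for which the following holds.*

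*If $m\ge Cn^{5/2}\log^2m$, then with probability at least $1-2/m$ the gap is at most $Cn^4\log^3m/m$ after $Cn^2\log^2m$ iterations. At that point $|\mathcal R|\le Cn^{5/2}\log^{3/2}m$.*

**Proof.** First use coordinates in which $\mathbb Eaa^T=I$. By [24, Theorem 5.39], the least singular value of $A$ is at least $\sqrt m-C\sqrt n-t$, except with probability $2e^{-t^2/C}$. We take $t=\sqrt m/4$, and so may assume that this singular value is at least $\sqrt m/2$.

A fixed signed sum of at most $n$ rows has mean of norm at most $n$. Its fluctuation in any unit direction is sub-Gaussian with parameter $C\sqrt n$. There are at most $(3m)^n$ such sums, and the unit sphere has a $1/2$-net of size at most $5^n$. A union bound shows that all these sums have norm at most $Cn\sqrt{\log m}$, except with probability $m^{-2}$. The same argument for single rows gives $|a_j|^2\le C(n+\log m)$.

Now return to coordinates with $A^TA=I$. Then $h\le C(n+\log m)/m$. The artificial rows contribute at most $\sqrt n\,|v|$ to (2.1), so we can choose $\Gamma$ with

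$$h\Gamma^2\le2hn+Cn^2\log m/m\le Cn^2\log m/m .$$

It follows that $\Gamma^2W^2\le Cn^2\log m$ and $h\Gamma N\le Cn^{5/2}\log^2m/m$.

The vector $x^{(0)}-x^\circ$ is standard normal. Hence $h|x^{(0)}-x^\circ|^2\le ChL\le C$, except with probability $m^{-2}$. Since $V_0=1$, Theorem 4.2 gives the result. ■

The hypothesis on $a$ holds, with an absolute $K$, for the uniformly distributed entries used in [20, Example 5.3].

## 5. Exact termination at a degenerate solution

We now allow many of the errors to vanish. There is no distributional assumption on the others, and they may form a large majority.

**Theorem 5.1** *There are constants $C_0$ and $C$, depending only on $\theta$, with the following property. Let the rows of $A$ be independent $N(0,\Sigma)$ vectors, with $\Sigma$ nonsingular. Let $\epsilon$ be any fixed vector with at least $pm$ zero entries, and allow $k$ responses to be altered. Suppose that*

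$$p^2m\ge C_0(n\log m)^2,\qquad k\le\frac{pm}{C_0\,n\log m}.\tag{5.1}$$

*Then, with probability at least $1-1/m$:*

*(1) The point $x^\circ$ is the unique solution of (1.1), and stage (I) of Algorithm 2.1 stops there.*

*(2) From any other base point defined by data rows, Algorithm 2.1 with equal scale factors reaches $x^\circ$ within*

$$Cp^{-1}n^2\log m\;\log(2\Delta_0/\xi)$$

*iterations, where $\xi$ is the smallest nonzero value of $|r_j(x^\circ)|$.*

**Proof.** By Remark 2.1 we may take $\Sigma=I$. Write $v=x-x^\circ$. The constants $C$ below do not depend on $C_0$.

*(i) Norms and volumes.* A signed sum of $s\le n$ rows has law $N(0,sI)$. Gaussian tail bounds and a union bound show that

$$\max_j|a_j|\le C\sqrt L,$$

and that all such sums have norm at most $w=Cn\sqrt{\log m}$. Use $w$ as the common scale factor. Then (2.1) holds with $\Gamma=1$ for bases of data rows, which are the only bases that occur.

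The absolute determinant of $n$ given rows is a product of independent $\chi_1,\dots,\chi_n$ variables, and $\mathbb E\chi_i^{-1/2}\le\mathbb E\chi_1^{-1/2}<2$. By Markov's inequality, this determinant is below $m^{-8n}$ with probability at most $2^nm^{-4n}$. A union bound over the bases gives

$$\log(1/V_0)\le CL\quad\text{for every start.}\tag{5.2}$$

*(ii) Growth and the optimality test.* After alteration, let $\mathcal Z$ be the set of rows with $r_j(x^\circ)=0$, and let $\hat c=\sum_j\sigma_j(x^\circ)a_j$. Before alteration, the signs in this sum are fixed. Hence

$$|\hat c|\le C\sqrt{mL}+Ck\sqrt L .$$

For large $C_0$, (5.1) therefore implies

$$|\hat c|\le pm/60,\qquad|\hat c|\max_j|a_j|\le pm/60.\tag{5.3}$$

Apply Lemma 4.1 to the indicators $\mathbf 1\{|a_j^Tv|\ge|v|\}$ for the rows with $\epsilon_j=0$. Each has mean greater than $0.3$. After removing the altered rows, we find that for every $v$ at least $pm/30$ rows of $\mathcal Z$ satisfy $|a_j^Tv|\ge|v|$. Consequently

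$$\Delta(x)\ge S(x)-S(x^\circ)\ge\sum_{j\in\mathcal Z}|a_j^Tv|+\hat c^Tv\ge\frac{pm}{60}|v|.\tag{5.4}$$

So $x^\circ$ is the unique solution.

The same count shows that the matrix $G=\sum_{j\in\mathcal Z}a_ja_j^T$ has least eigenvalue at least $pm/30$. The minimum norm multipliers at $x^\circ$ are $u_j=a_j^TG^{-1}\hat c$. By (5.3) they satisfy $|u_j|\le1/2$. Since $|\mathcal Z|>n$, the point is degenerate and the second test in (I) is applied. This proves (1).

*(iii) The mean of $X$.* Let $a\sim N(0,I)$. We claim that, for every $v\ne0$, every $d$, every real $e$ and every $\gamma>0$,

$$\mathbb E\Big[|a^Td|\;\mathbf 1\{|a^Tv-e|\,|a^Td|\le\gamma\}\Big]\le3\gamma/|v|.\tag{5.5}$$

Put $g=a^Tv/|v|$ and write $a^Td=sg+t$, where $s$ is a constant and $t$ is independent of $g$. Condition on $t$. The density of $g$ is at most $(2\pi)^{-1/2}$, so (5.5) is immediate if $s=0$.

If $s\ne0$, substitute $y=g+t/s$ and put $\gamma'=\gamma/(|s||v|)$. For some $y_1$, the conditional expectation is at most

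$$\frac{|s|}{\sqrt{2\pi}}\int_{|y||y-y_1|\le\gamma'}|y|\,dy .$$

On the part of the domain where $|y|\le|y-y_1|$, we have $y^2\le\gamma'$. This part contributes at most $\gamma'$ to the integral.

On the rest, $z=y-y_1$ satisfies $|z|\le\sqrt{\gamma'}$. It also satisfies $|y_1||z|\le2\gamma'$, because $|y_1|\le2|y|$. Since $|y|\le|y_1|+|z|$, this part contributes at most $4\gamma'+\gamma'$. As $6/\sqrt{2\pi}<3$, (5.5) follows.

Use (5.5) with $\gamma=\beta w^2$ and $e=\epsilon_j$ for each row. Lemma 4.1 then gives (3.2) for all $x\ne x^\circ$ and all $d$, with

$$\kappa=18mw^2/|v|,\qquad\omega=Cw(L+k).$$

*(iv) The iteration count.* Since $w\le CL$, (5.1) implies $4\omega\le pm/60$ and $w\le pm/60$. At a base point $x\ne x^\circ$, Lemma 2.1 and (5.4) give

$$\mu\ge\frac{\Delta(x)}{|v|}\ge\frac{pm}{60}\ge4\omega,\qquad\frac{\theta^2\mu^2}{32\kappa}\ge\frac{\Delta(x)^2}{Cmw^2|v|}\ge\frac{p\,\Delta(x)}{Cw^2}.$$

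A basis contained in $\mathcal Z$ has base point $x^\circ$. Hence the basis at $x$ contains some $j\notin\mathcal Z$, and

$$w|v|\ge|a_j^Tv|=|r_j(x^\circ)|\ge\xi .$$

By (5.4), $\Delta(x)\ge\xi$. So the only base point with gap at most $\xi/2$ is $x^\circ$.

Apply Theorem 3.1 with $\eta=\xi/2$ and $\psi(s)=ps/(Cw^2)$. By (5.2), the number of iterations is at most

$$1+CL+Cp^{-1}w^2\log(2\Delta_0/\xi).$$

Since $\Delta_0\ge\xi$ and $w^2=Cn^2\log m$, this proves (2).

We used six events: three in (i), two in (ii) and one in (iii). With suitable constants, each fails with probability at most $m^{-2}$, and (5.1) forces $m\ge6$. ■

**Remark 5.1** If $p$ is fixed and $\Delta_0/\xi$ is bounded by a power of $m$, the whole run takes $O(n^2\log^2m)$ iterations. It ends at a point where a positive fraction of all residuals vanish, and it uses neither a perturbation nor a derived problem.

## References

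[1] E. Bach, A. E. Black, S. Huiberts and S. Kafer, Beyond smoothed analysis: analyzing the simplex method by the book, arXiv:2510.21613 (2025).

[2] E. Bach and S. Huiberts, Optimal smoothed analysis of the simplex method, arXiv:2504.04197 (2025).

[3] I. Barrodale and F. D. K. Roberts, An improved algorithm for discrete $l_1$ linear approximation, *SIAM J. Numer. Anal.* 10 (1973) 839–848.

[4] A. E. Black, S. Kafer and L. Sanità, Escaping degeneracy by following shadow edges, arXiv:2610.12130 (2026).

[5] P. Bloomfield and W. L. Steiger, *Least Absolute Deviations: Theory, Applications, and Algorithms*, Birkhäuser, Boston, 1983.

[6] K. H. Borgwardt, *The Simplex Method: A Probabilistic Analysis*, Springer, Berlin, 1987.

[7] E. J. Candès and T. Tao, Decoding by linear programming, *IEEE Trans. Inform. Theory* 51 (2005) 4203–4215.

[8] T. d'Orsi, G. Novikov and D. Steurer, Consistent regression when oblivious outliers overwhelm, *Proc. 38th International Conference on Machine Learning*, 2021.

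[9] J. Dunagan and S. Vempala, A simple polynomial-time rescaling algorithm for solving linear programs, *Math. Program.* 114 (2008) 101–114.

[10] J.-J. Fuchs, On sparse representations in arbitrary redundant bases, *IEEE Trans. Inform. Theory* 50 (2004) 1341–1344.

[11] P. M. J. Harris, Pivot selection methods of the Devex LP code, *Math. Program.* 5 (1973) 1–28.

[12] T. Kitahara and S. Mizuno, A bound for the number of different basic solutions generated by the simplex method, *Math. Program.* 137 (2013) 579–586.

[13] V. Klee and G. J. Minty, How good is the simplex algorithm?, in *Inequalities III*, Academic Press, New York, 1972, 159–175.

[14] D. E. Knuth, Semi-optimal bases for linear dependencies, *Linear and Multilinear Algebra* 17 (1985) 1–4.

[15] A. Koberstein, Progress in the dual simplex algorithm for solving large scale LP problems: techniques for a fast and stable implementation, *Comput. Optim. Appl.* 41 (2008) 185–204.

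[16] K. Madsen and H. B. Nielsen, A finite smoothing algorithm for linear $l_1$ estimation, *SIAM J. Optim.* 3 (1993) 223–235.

[17] M. R. Osborne, *Finite Algorithms in Optimization and Data Analysis*, Wiley, Chichester, 1985.

[18] R. Pollack and M.-F. Roy, On the number of cells defined by a set of polynomials, *C. R. Acad. Sci. Paris* 316 (1993) 573–577. See also J. Matoušek, *Lectures on Discrete Geometry*, Springer, New York, 2002, Theorem 6.2.1.

[19] S. Portnoy and R. Koenker, The Gaussian hare and the Laplacian tortoise, *Statist. Sci.* 12 (1997) 279–300.

[20] M. Shi and M. A. Lukas, An $L_1$ estimation algorithm with degeneracy and linear constraints, *Comput. Statist. Data Anal.* 39 (2002) 35–55.

[21] D. A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, *J. ACM* 51 (2004) 385–463.

[22] *Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations*, preprint, arXiv:2612.15390 (2026).

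[23] V. N. Vapnik and A. Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, *Theory Probab. Appl.* 16 (1971) 264–280.

[24] R. Vershynin, Introduction to the non-asymptotic analysis of random matrices, in *Compressed Sensing*, Cambridge University Press, 2012, 210–268.

[25] S. Volz, M. Storath and A. Weinmann, Fast and exact least absolute deviations line fitting via piecewise affine lower-bounding, arXiv:2512.20682 (2025).

[26] Y. Ye, The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate, *Math. Oper. Res.* 36 (2011) 593–603.
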